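\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\IC}{\mathsf{IC}}
\newcommand{\GapMAJ}{\mathsf{GapMAJ}}

\title{A One-Bit Proof of the Gap-Majority Lemma for \\ Bounded-Round Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a $\{\pm1\}$-valued function that is balanced under a distribution $\mu$. Sawettamalya, and concurrently Wang, proved that an $r$-round protocol with information cost $I$ and success probability $0.99$ for the gap-majority of $n$ independent copies of $f$ yields an $r$-round protocol for one copy with information cost $I/n+O(1)$ and success probability $0.501$.

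We give a short, self-contained proof in the same model, with information cost at most $I/n+1$ and success probability $0.53$. The protocol is the standard embedding with one bit added to the last message. The analysis rests on a single martingale identity, which shows that $f$ is approximately the difference between a number known to Bob and a number known to Alice.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A composition theorem bounds the cost of $g\circ f^n$ from below in terms of the cost of $f$. For two-party information complexity, a blow-up by a factor of order $n$ is known when the outer function $g$ is the identity \cite{BR11,BBCR13} or XOR \cite{BBCR13,SY25}. Sawettamalya and Yu \cite{SY26} obtained the same blow-up for \emph{gap-majority}, the partial function on $\{\pm1\}^n$ given by
\[
\GapMAJ_n(z):=\operatorname{sign}(z_1+\dots+z_n)
\qquad\text{whenever } |z_1+\dots+z_n|\ge 0.01\sqrt n .
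\]
Starting from a protocol for $\GapMAJ_n\circ f^n$ with information cost $I$, where $f$ is balanced, they built two protocols for $f$. One has cost $I/n+O(1)$ and uses extra rounds. The other keeps the number of rounds and has cost $I/n+O(\log n)$. They conjectured that a constant loss is possible with no extra rounds, and this was proved by Sawettamalya \cite{Saw26a} and by Wang \cite{Wan26}.

This note gives a simpler proof. As in those papers, Alice sends the last message of a protocol and Bob then answers.

\begin{theorem}[Bounded-round gap-majority lemma]
\label{thm:main}
Suppose that $f:\mathcal X\times\mathcal Y\to\{\pm1\}$ has mean zero under a distribution $\mu$, and that an $r$-round protocol $\pi$ computes $\GapMAJ_n\circ f^n$ with probability at least $0.99$ over $\mu^n$. Then some $r$-round protocol $\eta$ computes $f$ with probability at least $0.53$ over $\mu$ and satisfies
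\[
\IC(\eta)\le\frac{\IC(\pi)}{n}+1 .
\]
\end{theorem}

This contains Theorem~1.1 of \cite{Saw26a}, which has $0.501$ in place of $0.53$ and $O(1)$ in place of $1$.

\subsection{Related work}

The proofs in \cite{Saw26a,Wan26} both refine the round-preserving decomposition of \cite{SY26}. It removes one coordinate at a time, and at each step Alice appends a rounded conditional mean for each answer that Bob might give. Both proofs then perturb Bob's answer and bound the total entropy of the appended numbers. We use conditional means of the same kind, and a variant of a martingale from \cite{Saw26a}, but we need no recursive decomposition, no perturbation and no entropy estimate. Section~\ref{sec:discussion} says in detail what is borrowed and what is new.

For \emph{exact} majority, a short lower bound on communication appears in \cite{Saw26b}. It uses two adjacent Hamming weights on which the outer function differs, and so does not apply to the gap version.

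\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.} Logarithms are in base $2$. Inside conditionings and mutual informations, juxtaposition denotes a tuple. We write $X_{\le i}=(X_1,\dots,X_i)$, and define $X_{<i}$, $Y_{>i}$ and so on similarly. For $(X,Y)\sim\mu^n$, put
\[
F_i:=f(X_i,Y_i)\qquad\text{and}\qquad S:=F_1+\dots+F_n .
\]

\paragraph{Protocols with bounded rounds.} We use the model of \cite{SY26,Saw26a}. A protocol is written $\pi=(X,Y,M,A,R)$. Alice holds $X$, Bob holds $Y$, both see the public randomness $R$, and each may use private coins. The transcript $M$ consists of $r$ alternating messages, the last of which is Alice's. Bob then produces the answer $A$, which is not part of $M$. A protocol for $\GapMAJ_n\circ f^n$ has $A\in\{\pm1\}$, and it \emph{errs} when $|S|\ge0.01\sqrt n$ and $A\ne\operatorname{sign}(S)$. Either answer is accepted inside the gap.

\paragraph{Information cost.} We set $\IC(\pi):=I(M:X\mid YR)+I(M:Y\mid XR)$.

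\medskip
We use two standard tools and include their proofs. The first is a form of the rectangle property (cf.\ \cite{Yu22,SY26}).

\begin{proposition}[Rectangle property]
\label{prop:rectangle}
For a protocol over $\mu^n$ and any $0\le i\le n$,
\[
X_{>i}\ \perp\ (Y_{\le i},A)\ \mid\ MRX_{\le i}Y_{>i}.
\]
\end{proposition}

\begin{proof}
Fix $RX_{\le i}Y_{>i}$. Let $P$ consist of $X_{>i}$ and Alice's private coins, and let $Q$ consist of $Y_{\le i}$ and Bob's private coins. Since the $n$ input pairs are independent, so are $P$ and $Q$. The event $M=m$ says that Alice's behavior is consistent with $m$, which is a condition on $P$, and that Bob's is too, which is a condition on $Q$. So $P$ and $Q$ remain independent given $M=m$, and $A$ is then a function of $Q$.
\end{proof}

The second is the parity of a randomly shifted rounding, known in signal processing as a one-bit dithered universal quantizer \cite{Bou12}.

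\begin{fact}
\label{fct:hash}
Let $\theta$ be uniform in $[0,1)$ and put $h_\theta(t):=(-1)^{\lfloor t/2+\theta\rfloor}$. For all real $s$ and $t$,
\[
h_\theta(t-1)=-h_\theta(t+1)
\qquad\text{and}\qquad
\Pr_\theta\bigl[h_\theta(s)\ne h_\theta(t)\bigr]\le\frac{|s-t|}{2}.
\]
\end{fact}

\begin{proof}
Adding $2$ to the argument adds $1$ to the exponent, which gives the identity. For $s\le t$, the two signs can differ only if $(s/2+\theta,\,t/2+\theta]$ contains an integer. This has probability $\min\{1,(t-s)/2\}$.
\end{proof}

\section{Overview}
\label{sec:overview}

Following \cite{SY26}, we measure a protocol by how well it lets Bob estimate $S$.

\begin{definition}[Bob's variance \cite{SY26}]
For a protocol $\pi=(X,Y,M,A,R)$ over $\mu^n$, let
\[
\Phi(\pi):=\E\Bigl[\bigl(S-\E[S\mid MRAY]\bigr)^2\Bigr].
\]
Equivalently, $\Phi(\pi)$ is the least mean squared error of an estimate of $S$ computed from $MRAY$.
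\end{definition}

The proof has two steps. The first is that a protocol for gap-majority removes a constant fraction of the variance of $S$. This is known with a different constant \cite{BGW20,SY26}, and a moment computation suffices to prove it.

\begin{lemma}
\label{lem:variance}
Under the hypotheses of Theorem~\ref{thm:main}, $\Phi(\pi)\le0.88\,n$.
\end{lemma}

\begin{proof}
The $F_i$ are independent uniform signs, so $T:=S/\sqrt n$ has $\E[T^2]=1$ and $\E[T^4]=3-2/n\le3$. H\"older's inequality $\E[T^2]\le(\E|T|)^{2/3}(\E[T^4])^{1/3}$ gives $\E|T|\ge1/\sqrt3>0.57$.

Let $W$ be the indicator that $\pi$ errs. We have $AT=|T|$ unless $|T|<0.01$ or $W=1$, so $AT\ge|T|-0.02-2|T|W$ always. By Cauchy--Schwarz, $\E[|T|W]\le\sqrt{0.01}=0.1$. Hence $\E[AT]\ge0.35$, and
\[
\frac{\Phi(\pi)}n\le\E\bigl[(T-0.35A)^2\bigr]=1-0.7\,\E[AT]+0.35^2\le1-0.35^2<0.88 .\qedhere
\]
\end{proof}

The second step turns an estimate of the sum into a guess for one summand.

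\begin{lemma}
\label{lem:main}
Let $f:\mathcal X\times\mathcal Y\to\{\pm1\}$ and $\mu$ be arbitrary. For every $r$-round protocol $\pi$ over $\mu^n$, there is an $r$-round protocol $\eta$ for $f$ over $\mu$ with
\[
\Pr[\eta\text{ errs}]\le\frac12\sqrt{\frac{\Phi(\pi)}{n}}
\qquad\text{and}\qquad
\IC(\eta)\le\frac{\IC(\pi)}{n}+1 .
\]
\end{lemma}

Theorem~\ref{thm:main} follows from the two lemmas, because $\frac12\sqrt{0.88}<0.47$.

\paragraph{Setting up the proof of Lemma~\ref{lem:main}.} For $0\le i\le n$, define
\[
Z_i:=\E\bigl[F_{i+1}+\dots+F_n\mid MRX_{\le i}Y_{>i}\bigr],
\]
where the expectation is under $\pi$. Once $MRX_{<i}Y_{>i}$ is known to both players, the holder of $X_i$ can compute $Z_i$, and the holder of $Y_i$ can compute $Z_{i-1}$. This is exactly the situation after the standard embedding \cite{BBCR13,BR11}, which forms steps 1 and 2 of Figure~\ref{fig:protocol}. We will see that $Z_{i-1}$ approximates $Z_i+F_i$. Bob therefore has to tell $Z_i+1$ from $Z_i-1$, and the function $h_\theta$ always separates these two numbers.

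\begin{figure}[H]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\smallskip
\centerline{\textbf{The protocol $\pi^i$ on an input $(X_i,Y_i)\sim\mu$}}
\begin{enumerate}
\item The players publicly and independently sample $R$, a uniform $\theta\in[0,1)$, and $X_{<i}$ and $Y_{>i}$ from their marginals under $\mu^n$.
\item Alice privately samples $X_{>i}$ given $Y_{>i}$, and Bob privately samples $Y_{<i}$ given $X_{<i}$. They run $\pi$ on $(X,Y)$ with public randomness $R$, producing the transcript $M$.
\item Alice includes the bit $B_i:=h_\theta(Z_i+1)$ in her last message.
\item Bob answers $B_i\cdot h_\theta(Z_{i-1})$.
\end{enumerate}
\smallskip
\end{minipage}}
\caption{The embedding into coordinate $i$, with one extra bit.}
\label{fig:protocol}
\end{figure}

The protocol $\eta$ runs $\pi^i$ for a public, uniformly random $i\in[n]$. It has $r$ rounds. In each $\pi^i$, the tuple $(X,Y,M,R)$ has the same law as in $\pi$ and is independent of $\theta$. We can therefore do all computations in the probability space of $\pi$, with an independent $\theta$ adjoined. Section~\ref{sec:var} bounds the error of $\eta$, and Section~\ref{sec:info} bounds its information cost.

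\section{Decomposition of Variance}
\label{sec:var}

Let $D_i:=F_i+Z_i-Z_{i-1}$ be the error in the approximation above. These errors account for Bob's variance exactly.

\begin{claim}
\label{clm:martingale}
$\sum_{i=1}^n\E[D_i^2]=\Phi(\pi)$.
\end{claim}

\begin{proof}
Reveal Alice's inputs to Bob one at a time, and consider the Doob martingale
\[
V_i:=\E[S\mid MRAYX_{\le i}],\qquad 0\le i\le n .
\]
The conditioning determines $F_1,\dots,F_i$. The remaining summands are functions of $(X_{>i},Y_{>i})$, so by Proposition~\ref{prop:rectangle} their conditional expectation is unchanged if we drop $Y_{\le i}$ and $A$ from the conditioning. Thus
\[
V_i=F_1+\dots+F_i+Z_i,\qquad\text{and so}\qquad V_i-V_{i-1}=D_i .
\]
Martingale increments are orthogonal, so $\sum_i\E[D_i^2]=\E[(V_n-V_0)^2]$. This equals $\Phi(\pi)$, since $V_n=S$ and $V_0=\E[S\mid MRAY]$.
\end{proof}

\begin{claim}
\label{clm:error}
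$\Pr[\eta\text{ errs}]\le\frac12\sqrt{\Phi(\pi)/n}$.
\end{claim}

\begin{proof}
By the identity in Fact~\ref{fct:hash}, $B_i\cdot h_\theta(Z_i+F_i)=F_i$ for both values of $F_i$. So $\pi^i$ errs exactly when $h_\theta(Z_{i-1})\ne h_\theta(Z_i+F_i)$. For fixed $(X,Y,M,R)$, this has probability at most $|D_i|/2$ over $\theta$. By Cauchy--Schwarz and Claim~\ref{clm:martingale},
\[
\Pr[\eta\text{ errs}]\le\frac1{2n}\sum_{i=1}^n\E|D_i|
\le\frac12\sqrt{\frac1n\sum_{i=1}^n\E[D_i^2]}
=\frac12\sqrt{\frac{\Phi(\pi)}n}.\qedhere
\]
\end{proof}

\section{Decomposition of Information Cost}
\label{sec:info}

What remains is the usual direct-sum calculation \cite{BBCR13,BR11}, with one more bit in the transcript.

\begin{claim}
\label{clm:info}
$\IC(\eta)\le\IC(\pi)/n+1$.
\end{claim}

\begin{proof}
The protocol $\pi^i$ has transcript $MB_i$ and public randomness $R\theta X_{<i}Y_{>i}$. Hence
\begin{align*}
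\IC(\pi^i)
&=I(MB_i:X_i\mid R\theta X_{<i}Y_{\ge i})+I(MB_i:Y_i\mid R\theta X_{\le i}Y_{>i})\\
&\le1+I(M:X_i\mid RX_{<i}Y_{\ge i})+I(M:Y_i\mid RX_{\le i}Y_{>i})\\
&\le1+I(MY_{<i}:X_i\mid RX_{<i}Y_{\ge i})+I(MX_{>i}:Y_i\mid RX_{\le i}Y_{>i})\\
&=1+I(M:X_i\mid RX_{<i}Y)+I(M:Y_i\mid RXY_{>i}).
\end{align*}
For the second line, the bit $B_i$ adds at most $1$ to the first term. It adds nothing to the second term, being a function of $MR\theta X_{\le i}Y_{>i}$. Once $B_i$ is removed, the independent variable $\theta$ can be dropped. The last line uses the chain rule and the independence of the input pairs, which gives $I(Y_{<i}:X_i\mid RX_{<i}Y_{\ge i})=I(X_{>i}:Y_i\mid RX_{\le i}Y_{>i})=0$.

The index $i$ is public in $\eta$, so averaging and applying the chain rule once more gives
\[
\IC(\eta)=\frac1n\sum_{i=1}^n\IC(\pi^i)\le1+\frac{I(M:X\mid RY)+I(M:Y\mid RX)}{n}=1+\frac{\IC(\pi)}n.\qedhere
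\]
\end{proof}

Claims~\ref{clm:error} and~\ref{clm:info} prove Lemma~\ref{lem:main}, and with it Theorem~\ref{thm:main}.

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with \cite{SY26,Saw26a,Wan26}.}
The route through variance and the use of conditional means of partial sums are due to \cite{SY26}. Sawettamalya \cite{Saw26a} linked these means to a Doob martingale. A mirror image of our identity $V_i-V_{i-1}=F_i+Z_i-Z_{i-1}$, conditioned on Bob's answer, appears in the proof of Claim~5.3 there, where it serves to show that the list of means has small entropy. A telescoping variance bound plays the same role in \cite{Wan26}. Our proof differs in three ways.
\begin{enumerate}
\item We use the identity to \emph{decode} $F_i$. Only two consecutive means then matter, and Bob already knows one of them. This removes the list of means and the recursive decomposition that produces it.
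\item Our martingale starts from the view of the player who answers. The answer $A$ then drops out of the means $Z_i$. Alice does not have to prepare a message for each possible answer, and so the smoothing of \cite{Saw26a} and the resampling of \cite{Wan26} are not needed.
\item Alice sends a periodic function of her mean. Its magnitude is then irrelevant, and no entropy estimate is needed.
\end{enumerate}

\paragraph{The variance form of the direct sum.}
The earlier proofs pass through a bound on Bob's variance for one copy of $f$, such as Lemma~3.3 of \cite{Saw26a}. Theorem~\ref{thm:main} does not need such a bound, but for $\{\pm1\}$-valued $f$ it also follows from Claim~\ref{clm:martingale}. Given $\Delta\in(0,1)$, let $k=\lceil\log(6/\Delta)\rceil$ and $\varepsilon=2^{1-k}\le\Delta/3$. In place of $B_i$, Alice sends the $k$-bit value $\widetilde Z_i\bmod4$, where $\widetilde Z_i$ is the multiple of $2\varepsilon$ nearest to $Z_i$. Let $\varphi$ be the $4$-periodic function equal to $t$ on $[-1,1]$ and to $2-t$ on $[1,3]$. Bob can compute $\varphi(Z_{i-1}-\widetilde Z_i)$. Since $\varphi$ is $1$-Lipschitz and fixes $\pm1$, this estimate is within $|D_i|+\varepsilon$ of $F_i$. As $\Phi(\pi)\le\Var[S]\le n$, its mean squared error, averaged over $i$, is at most
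\[
\Bigl(\sqrt{\Phi(\pi)/n}+\varepsilon\Bigr)^2\le\frac{\Phi(\pi)}n+3\varepsilon\le\frac{\Phi(\pi)}n+\Delta .
\]
The proof of Claim~\ref{clm:info} bounds the information cost by $\IC(\pi)/n+k$. Wang \cite{Wan26} also treats unbounded real-valued summands, which we do not address.

\paragraph{AI usage.} This note, including its proofs, was written by an AI system.

\begin{thebibliography}{BBCR13}

\bibitem[BBCR13]{BBCR13}
B.~Barak, M.~Braverman, X.~Chen, and A.~Rao.
How to compress interactive communication.
\emph{SIAM Journal on Computing} 42(3), 2013.

\bibitem[BGW20]{BGW20}
M.~Braverman, S.~Garg, and D.~P.~Woodruff.
The coin problem with applications to data streams.
In \emph{FOCS}, 2020.

\bibitem[Bou12]{Bou12}
P.~T.~Boufounos.
Universal rate-efficient scalar quantization.
\emph{IEEE Transactions on Information Theory} 58(3), 2012. arXiv:1009.3145.

\bibitem[BR11]{BR11}
M.~Braverman and A.~Rao.
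Information equals amortized communication.
In \emph{FOCS}, 2011.

\bibitem[Saw26a]{Saw26a}
P.~Sawettamalya.
An optimal gap-majority lemma for bounded-round communication.
arXiv:2610.22313, 2026.

\bibitem[Saw26b]{Saw26b}
P.~Sawettamalya.
Weak composition theorems for randomized communication.
arXiv:2611.16192, 2026.

\bibitem[SY25]{SY25}
P.~Sawettamalya and H.~Yu.
Strong XOR lemma for information complexity.
In \emph{STOC}, 2025.

\bibitem[SY26]{SY26}
P.~Sawettamalya and H.~Yu.
Gap-majority lemmas in communication complexity.
In \emph{FOCS}, 2026. arXiv:2607.07396.

\bibitem[Wan26]{Wan26}
H.~Wang.
Constant-loss round-preserving direct sums for information complexity.
arXiv:2610.15377, 2026.

\bibitem[Yu22]{Yu22}
H.~Yu.
Strong XOR lemma for communication with bounded rounds.
In \emph{FOCS}, 2022.

\end{thebibliography}

\end{document}
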